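\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath,bm,natbib,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}[section]
\newcommand{\trans}{^{\mathrm T}}
\newcommand{\bb}{\bm\beta}
\newcommand{\hb}{\widehat{\bm\beta}}
\newcommand{\tb}{\widetilde{\bm\beta}}
\newcommand{\bd}{\bm\delta}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\bv}{\mathbf v}
\newcommand{\B}{\mathbf B}
\newcommand{\bP}{\mathbf P}
\newcommand{\V}{\mathbf V}
\newcommand{\G}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\M}{\mathbf M}
\newcommand{\D}{\mathbf D}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\pr}{pr}

\title{\bf A Short Proof of Linear Convergence and Optimal Accuracy for the Decentralized Convoluted Support Vector Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
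\maketitle

\begin{abstract}
\citet{cqz} fit a sparse, convolution-smoothed support vector machine over a network by a generalized alternating direction method of multipliers (ADMM). Their main result is that the iterates converge linearly, and that after $t$ rounds every node has estimation error $O_p\{(s\log p/N)^{1/2}+\gamma^t\}$ with $\gamma<1$. We give a short proof of both assertions. For the algorithm, two coordinatewise constructions replace the theory of polyhedral error bounds. For the estimator, one deviation bound on one $\ell_1$ ball replaces cone conditions and restricted strong convexity. The proof covers the pure $\ell_1$ penalty and kernels of compact support, and it puts no restriction on the sparsity $s$. It also identifies a degenerate event on which linear convergence can fail. This event is empty for almost every penalty level.
\end{abstract}

\section{Introduction}

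When training data are held at many sites and no site can collect them, a classifier has to be computed through messages between neighbors. Two questions then matter: how many rounds of messages are needed, and whether the result is as accurate as a fit to the pooled data.

For the sparse support vector machine (SVM), both questions are complicated by the kinks in the loss and in the penalty. \citet{cqz} smooth the hinge loss by convolution and solve the resulting problem by a linearized consensus ADMM. Their Theorem~1 states that the iterates approach the pooled estimate linearly. Their Theorem~3 combines this with a statistical analysis and bounds the error at each node by
\begin{equation}\label{eq:goal}
O_p\{(s\log p/N)^{1/2}+\gamma^t\},\qquad \gamma\in(0,1),
\end{equation}
where $N$ is the total sample size, $p$ the dimension and $s$ the sparsity.

Without a ridge term the objective is not strongly convex, and the smoothed loss need not even be strictly convex. Results of this kind are therefore usually drawn from two general theories, error bounds for primal--dual methods and restricted curvature for high-dimensional estimators. {\it Can \eqref{eq:goal} be proved directly?} We show that it can, using three observations.
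\begin{itemize}
\item {\it Growth at the minimizer:} The optimal value is concave in the penalty weight of any one coordinate, and changing this weight amounts to rescaling a covariate. Since monotone functions are differentiable almost everywhere, the pooled objective almost surely grows quadratically in every slope coordinate.
\item {\it Linear convergence:} Subdifferentials of the $\ell_1$ norm are boxes. This lets us construct, one coordinate at a time, a fixed point of the algorithm whose distance from the iterate is of the order of the last step.
\item {\it Statistical accuracy:} One integral identity gives the population curvature and the smoothing bias together. The sampling error then needs to be controlled only on a single $\ell_1$ ball.
\end{itemize}
Beyond elementary convexity and measure theory, we use the symmetrization and contraction inequalities and the one-dimensional theorems of Lebesgue and Sard. Each is stated where it is used.

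\subsection{Related Works}

{\it Linear convergence.} Combining a descent inequality with an error bound goes back at least to \citet{luo}, and we keep that outline. Our descent inequality is the standard one for primal--dual splitting \citep{condat,vu}; see \citet{chang} for inexact consensus ADMM. The simplification is in the error bound. \citet{hong} use primal and dual error bounds built on Hoffman's theorem, with a strictly convex loss, compact feasible sets and a small dual step. \citet{latafat} and \citet{guo} use metric subregularity and polyhedral set-valued maps. \citet{alghunaim} treat a different algorithm under strong convexity. The closest argument we know is that of \citet{yuan} for Proximal-Tracking. It assumes that every local objective is strongly convex, and it handles the $\ell_1$ penalty through the theorems of Robinson and Hoffman. We need neither that assumption nor those theorems. This matters for the Epanechnikov kernel, whose loss is neither strictly convex nor piecewise quadratic.

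{\it Generic growth.} Almost every linear perturbation of a convex problem has quadratic growth, by Alexandrov's theorem; see \citet{bolte}. Lemma~\ref{lem:growth} adapts this idea, with the scale of a covariate as the perturbation. \citet{tibshirani} proved almost sure uniqueness of $\ell_1$-penalized estimates for differentiable, strictly convex losses.

{\it Statistical rates.} The rate $(s\log p/N)^{1/2}$ was obtained for the $\ell_1$-penalized SVM by \citet{peng}. Smoothed versions are studied by \citet{wang23}, \citet{chenchen} and \citet{zhou}, and smoothed quantile regression by \citet{tan}. The usual argument bounds the gradient at the target, confines the error to a cone, and proves curvature on that cone. We use instead the convexity argument on an $\ell_1$ ball of \citet{geer}; see also \citet{alquier}. A truncated form of the penalty inequality makes it work for every $s$. Computing the curvature of the hinge risk by integrating out one covariate follows \citet{koo} and \citet{wang19}.

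The proofs of \citet{cqz} are in a separate supplement that we have not seen, so our comparison is with the arguments just described. None of their results is used below.

\subsection{Paper Organization and Notations}

Section~\ref{sec:method} recalls the method, Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:conclusion} concludes. All proofs are in the Supplementary Material that follows.

We write $|\cdot|_q$ for the $\ell_q$ norm, $\|\cdot\|$ for the spectral norm, $\langle\cdot,\cdot\rangle$ for the trace inner product and $\bH^+$ for the Moore--Penrose inverse. The largest eigenvalue is $\Lambda_{\max}$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$. In Section~\ref{sec:A} constants may depend on the sample and the algorithm, but not on $t$. Elsewhere they depend only on the constants in the hypotheses.

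\section{Methodology}\label{sec:method}

The setting and the algorithm in this section are those of \citet{cqz}.

\subsection{Model Setup}

Let $(\x_i,Y_i)$, $i=1,\dots,N$, be independent copies of $(\x,Y)$, where $Y\in\{-1,1\}$ and $\x=(X_1,\dots,X_p)\trans$ with $X_1\equiv1$. Given $Y$, the vector $(X_2,\dots,X_p)$ has a Lebesgue density. Put $\z=Y\x$ and $\z_i=Y_i\x_i$. The sample is divided among the $m$ nodes of an undirected graph with adjacency matrix $\mathbf W$. Node $\ell$ holds the $n=N/m$ observations indexed by $\mathcal I_\ell$, and its neighbors form the set $\mathcal N(\ell)$.

\subsection{The Convolution-smoothed Objective}

Let $K$ be a bounded, continuous, symmetric density with a finite first moment, and let $\xi\sim K$ be independent of the data. For a bandwidth $h>0$, the smoothed hinge loss and its derivatives are
\[
L_h(u)=\E(1-u+h\xi)_+,\quad L_h'(u)=-\pr(1-u+h\xi>0),\quad L_h''(u)=\frac1hK\Big(\frac{1-u}h\Big).
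\]
Thus $L_h$ is convex and $1$-Lipschitz, and $L_h'$ has Lipschitz constant $c_h=\sup K/h$. Define
\[
Q_\ell(\bb)=\frac1n\sum_{i\in\mathcal I_\ell}L_h(\z_i\trans\bb),\qquad Q=\frac1m\sum_{\ell=1}^mQ_\ell,\qquad J(\bb)=\frac{\lambda_0}2|\bb|_2^2+\lambda|\bb|_1,
\]
where $\lambda_0,\lambda\ge0$ are not both zero. The pooled objective $F=Q+J$ is coercive, so it has a minimizer $\hb$.

Let $\Gamma(\bb)$ be the subdifferential of $\lambda|\cdot|_1$ at $\bb$. It is the box whose $j$th side is $\{\lambda\operatorname{sign}\beta_j\}$ if $\beta_j\ne0$ and $[-\lambda,\lambda]$ otherwise. Hence
\begin{equation}\label{eq:box}
\Gamma(\bb)\subseteq\Gamma(\bb')\quad\text{if }\operatorname{sign}\beta_j=\operatorname{sign}\beta'_j\text{ whenever }\beta_j'\neq0 .
\end{equation}

\subsection{Generalized ADMM}

Choose $\tau>0$ and
\begin{equation}\label{eq:step}
\rho_\ell\ge c_h\Lambda_{\max}\Big(\frac1n\sum_{i\in\mathcal I_\ell}\x_i\x_i\trans\Big),
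\end{equation}
and put $\omega_\ell=1/\{2\tau|\mathcal N(\ell)|+\rho_\ell+\lambda_0\}$. Let $\mathcal S_a$ denote coordinatewise soft thresholding at level $a$. Starting from $\bb_0^{(\ell)}$ and $\mathbf p_0^{(\ell)}=\bm0$, node $\ell$ computes
\begin{align*}
\bb_{t+1}^{(\ell)}&=\mathcal S_{\lambda\omega_\ell}\Big[\omega_\ell\Big\{\rho_\ell\bb_t^{(\ell)}-\nabla Q_\ell(\bb_t^{(\ell)})-\mathbf p_t^{(\ell)}+\tau\sum_{k\in\mathcal N(\ell)}(\bb_t^{(\ell)}+\bb_t^{(k)})\Big\}\Big],\\
\mathbf p_{t+1}^{(\ell)}&=\mathbf p_t^{(\ell)}+\tau\sum_{k\in\mathcal N(\ell)}(\bb_{t+1}^{(\ell)}-\bb_{t+1}^{(k)}).
\end{align*}

Let $\B_t$, $\bP_t$ and $\G(\B_t)$ be the $m\times p$ matrices with rows $\bb_t^{(\ell)}$, $\mathbf p_t^{(\ell)}$ and $\nabla Q_\ell(\bb_t^{(\ell)})$. With $\bm\Delta$ the diagonal matrix of degrees, set
\[
\bH=\tau(\bm\Delta-\mathbf W),\qquad \M=\operatorname{diag}(\rho_1,\dots,\rho_m)+\tau(\bm\Delta+\mathbf W).
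\]
Both $\bm\Delta\pm\mathbf W$ are positive semidefinite. By the optimality condition for soft thresholding, the updates read
\begin{equation}\label{eq:admm}
\begin{gathered}
\M(\B_{t+1}-\B_t)+\bP_{t+1}+\G(\B_t)+\lambda_0\B_{t+1}+\V_{t+1}=\bm0,\\
\bP_{t+1}-\bP_t=\bH\B_{t+1},
\end{gathered}
\end{equation}
where row $\ell$ of $\V_{t+1}$ lies in $\Gamma(\bb_{t+1}^{(\ell)})$. Each column of $\bP_t$ sums to zero. From \eqref{eq:step}, $|L_h'|\le1$ and $X_1\equiv1$ we also have
\begin{equation}\label{eq:basic}
\bm0\preceq\nabla^2Q_\ell\preceq\rho_\ell\mathbf I,\qquad|\nabla Q_\ell|_2^2\le\rho_\ell/c_h,\qquad\rho_\ell\ge c_h .
\end{equation}

\section{Theoretical Properties}\label{sec:theory}

Let $\bb^*$ minimize the hinge risk $\E(1-\z\trans\bb)_+$, and let $s\ge1$ be the number of its nonzero entries. Let $\bb_h^*$ minimize $R_h(\bb)=\E L_h(\z\trans\bb)$. Both $s$ and $p$ may depend on $N$, and $p\to\infty$. Write $\x_{-2}$ for $\x$ without $X_2$. We follow the numbering of the seven assumptions of \citet{cqz}.
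\begin{enumerate}[label=(A\arabic*)]
\item The graph is connected, and no node is its own neighbor.
\item There is a constant $m_0>0$ with $\E\exp(|\bm\alpha\trans\x|/m_0)\le2$ for all unit vectors $\bm\alpha$.
\item $|\beta_2^*|\ge c$ and $|\bb^*|_2\le C$.
\item $\D=\E\{\delta_0(1-\z\trans\bb^*)\x\x\trans\}\succeq\kappa\mathbf I$ for a constant $\kappa>0$, where $\delta_0$ is the Dirac function.
\item $\E\xi^2\le C$.
\item The density of $X_2$ given $(Y,\x_{-2})$ and its derivative are bounded in absolute value by $C$.
\item $|\bb_0^{(\ell)}-\bb^*|_2=O_p(1)$ for every $\ell$.
\end{enumerate}
Here (A4)--(A6) are weaker than the originals. We omit the upper bound on $\D$, the Lipschitz and sub-Gaussian conditions on $K$, and the weighted bounds on the conditional density.

One event needs separate attention. Let $\psi(b)=N^{-1}\sum_iL_h(Y_ib)$ be the loss of the model with an intercept only. Call the sample {\it degenerate} if $\lambda_0=0$ and $F$ has a minimizer $(b,0,\dots,0)\trans$ with
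\[
\psi''(b)=0\quad\text{and}\quad|\psi'(b)|=\lambda .
\]
No sample is degenerate if $\lambda_0>0$ or if $K$ is everywhere positive. For the Epanechnikov kernel, degeneracy forces $N\lambda$ to equal a class size or the difference of the class sizes. For any kernel, given $N$ and $h$, no sample is degenerate unless $\lambda$ lies in a fixed Lebesgue null set. Indeed, there are at most $N+1$ possible functions $\psi'$, and by Sard's theorem the critical values of a $C^1$ function on $\mathbb R$ form a null set.

The first theorem concerns the algorithm.

\begin{theo}[Linear Convergence]\label{thm:linear}
Assume (A1) and \eqref{eq:step}. For almost every nondegenerate sample, $\hb$ is unique, and for any initial values there is $\gamma\in(0,1)$ such that
\[
\Big(\sum_{\ell=1}^m|\bb_t^{(\ell)}-\hb|_2^2\Big)^{1/2}\le A\gamma^t\qquad\text{for all }t\ge0,
\]
where
\[
A^2=\frac{\max_\ell\rho_\ell}{\min_\ell\rho_\ell}\Big\{\Big(1+\frac{2\tau m}{c_h}\Big)\sum_{\ell=1}^m|\bb_0^{(\ell)}-\hb|_2^2+\frac{m\|\bH^+\|}{c_h}\Big\}.
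\]
\end{theo}

This is the $O_p(\gamma^t)$ bound of \citet[Theorem~1]{cqz}. As there, $\gamma$ depends on the network and the data. It also depends on the initial values and the tuning. Dependence on the tuning is unavoidable, since \eqref{eq:step} permits arbitrarily short steps.

The original statement does not exclude degenerate samples, but for fixed $N$ some exclusion is necessary. Take $K(u)=3(1-u^2)_+/4$, $h=\lambda=1$, $\lambda_0=0$, and two nodes with $\rho_1=\rho_2$. Suppose that all $Y_i=1$ and that $|X_{ij}|<1$ for all $i$ and $j\ge2$. This has positive probability for Gaussian classes. Then $\hb=\bm0$ is the only minimizer, because $L_h(u)\ge1-u$ with equality exactly when $u\le0$. If both nodes start at $(b_0,0,\dots,0)\trans$ with $0<b_0<1$, both iterates equal $(b_t,0,\dots,0)\trans$, where $b_{t+1}=b_t-\omega_1(3b_t^2-b_t^3)/4$ and $\omega_1\le4/3$. So $b_t\downarrow0$ and $b_{t+1}/b_t\to1$, and the convergence is not linear.

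The second theorem gives the curvature of the population risk, and with it the smoothing bias of \citet[Theorem~2]{cqz}.

\begin{theo}\label{thm:bias}
Assume (A2)--(A6). There are constants $r,h_0,C>0$ such that, for $h\le h_0$ and all $\bd\in\mathbb R^p$,
\begin{equation}\label{eq:pop}
R_h(\bb^*+\bd)-R_h(\bb^*)\ge\frac\kappa8\min(|\bd|_2,r)\,(|\bd|_2-Ch^2).
\end{equation}
In particular, $|\bb_h^*-\bb^*|_2\le Ch^2$.
\end{theo}

We can now state the main theorem. Put $\theta=(\log p/N)^{1/2}$.

\begin{theo}\label{thm:main}
Assume (A1)--(A7), \eqref{eq:step} and $\theta\to0$. Take $h^2\asymp\theta$, $\lambda_0|\bb^*|_\infty\lesssim\theta$ and $\lambda=c_0\theta$, where $c_0\ge24m_0$ is a constant. For large $N$, with probability at least $1-2/p$, every minimizer of $F$ satisfies
\begin{equation}\label{eq:pooled}
|\hb-\bb^*|_2\le C(s\log p/N)^{1/2}.
\end{equation}
For almost every such $c_0$, with the same probability,
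\begin{equation}\label{eq:main}
|\bb_{t+1}^{(\ell)}-\bb^*|_2\le C(s\log p/N)^{1/2}+A\gamma^t\qquad\text{for all $\ell$ and all $t\ge0$}.
\end{equation}
No value $c_0\ge24m_0$ is excluded if $\lambda_0>0$, if $K$ is everywhere positive, or if $s\log p/N\to0$.
\end{theo}

Theorem~3 of \citet{cqz} asserts \eqref{eq:goal} for some sufficiently large $c_0$, so the null set costs nothing. Inequality \eqref{eq:main} is that bound with the constant in front of $\gamma^t$ written out, and it holds for all the values of $\tau$ and $\rho_\ell$ allowed there. To put it in $O_p$ form uniformly in $t$ as $N\to\infty$, count the network, $\tau$ and $\max_\ell\rho_\ell/\min_\ell\rho_\ell$ among the constants. Then (A7) and \eqref{eq:pooled} give $A=O_p(1+s^{1/2}\theta)$, and \eqref{eq:goal} follows. If those quantities vary freely with $N$, \eqref{eq:main} still holds, and it gives \eqref{eq:goal} with the factor $\gamma^{1/2}$ once $t\ge2\log A/\log(1/\gamma)$.

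\section{Conclusion}\label{sec:conclusion}

Linear convergence of the decentralized convoluted SVM needs growth only of the pooled objective, and continuous covariates supply that growth outside one explicit event. Its statistical accuracy needs curvature only of the population risk. Neither part requires concentration of a sample Hessian. We have not considered the support recovery theorem of \citet{cqz}, which has further hypotheses. We also make no claim about the size of $1-\gamma$ as $N$ and $p$ grow. A quantitative form of Lemma~\ref{lem:growth} would be a first step toward such a bound.

\appendix
\bigskip
\begin{center}{\large\bf Supplementary Material}\end{center}

\section{Proof of Theorem~\ref{thm:linear}}\label{sec:A}

\begin{lemm}[Quadratic Growth]\label{lem:growth}
For almost every nondegenerate sample, $\hb$ is unique and
\[
\min(|\bb-\hb|_2,1)\lesssim|\mathbf y|_2\qquad\text{for all $\bb$ and all $\mathbf y\in\partial F(\bb)$}.
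\]
\end{lemm}

\begin{proof}
Fix a minimizer $\hb$ and put $g(\bd)=F(\hb+\bd)-F(\hb)$. It suffices to prove that $g(\bd)\gtrsim|\bd|_2^2$ for small $\bd$. Convexity then gives $|\bd|_2\min(|\bd|_2,1)\lesssim g(\bd)\le\mathbf y\trans\bd$ for all $\bd$ and all $\mathbf y\in\partial F(\hb+\bd)$. If $\lambda_0>0$, then $F$ is strongly convex and we are done. So let $\lambda_0=0$ and $\lambda>0$.

{\it The slopes.} Fix $j\ge2$, and define the concave function
\[
\nu(w)=\min_{\bb}\{F(\bb)+(w-1)\lambda|\beta_j|\},\qquad w>0 .
\]
By Lebesgue's theorem, a monotone function is differentiable almost everywhere. Applied to the right derivative of $\nu$, this shows that for almost every $w$,
\begin{equation}\label{eq:second}
\nu(w+u)+\nu(w-u)-2\nu(w)=O(u^2)\qquad\text{as }u\to0 .
\end{equation}
The samples for which \eqref{eq:second} fails at $w=1$ form a Borel set, since $\nu$ is upper semicontinuous in the data and rational $u$ suffice. Dividing column $j$ of the design by $w$ changes $\nu(\cdot)$ into $\nu(w\,\cdot)$. So, with the labels and the other columns fixed, the bad values of column $j$ meet each ray from the origin of $\mathbb R^N$ in a null set. By polar coordinates and Fubini's theorem, the bad samples have Lebesgue measure zero. Thus \eqref{eq:second} holds at $w=1$ almost surely.

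Put $a=\lambda(|\wh\beta_j+\delta_j|-|\wh\beta_j|)$, so that $|a|=\lambda|\delta_j|$ for small $\bd$. Use $\hb+\bd$ as a candidate for $\nu(1+u)$ and $\hb$ as a candidate for $\nu(1-u)$. For small $u$ this gives
\[
g(\bd)+ua\ge\nu(1+u)+\nu(1-u)-2\nu(1)\ge-Cu^2 .
\]
With $u=-a/(2C)$ we obtain
\begin{equation}\label{eq:slopes}
g(\bd)\gtrsim\delta_j^2\qquad\text{for small $\bd$ and every $j\ge2$}.
\end{equation}

{\it The intercept.} Put $u_i=\z_i\trans\hb$ and $\wh\bv=-\nabla Q(\hb)\in\Gamma(\hb)$. Then
\begin{align*}
g(\bd)={}&\frac1N\sum_i\{L_h(u_i+\z_i\trans\bd)-L_h(u_i)-L_h'(u_i)\z_i\trans\bd\}\\
&+\sum_j\{\lambda|\wh\beta_j+\delta_j|-\lambda|\wh\beta_j|-\wh v_j\delta_j\},
\end{align*}
and every summand is nonnegative. If some $L_h''(u_i)>0$, then $g(\bd)\gtrsim(\z_i\trans\bd)^2$ for small $\bd$. The first entry of $\z_i$ is $\pm1$, so \eqref{eq:slopes} then gives $g(\bd)\gtrsim\delta_1^2$. If $|\wh v_1|<\lambda$, then $\wh\beta_1=0$ and $g(\bd)\gtrsim|\delta_1|$. In both cases we are done.

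Otherwise $|\wh v_1|=\lambda$ and all $L_h''(u_i)=0$. If $\wh\beta_j\ne0$ for some $j\ge2$, the last display would give $g(\bd)=o(\delta_j^2)$ along the $j$th axis, contrary to \eqref{eq:slopes}. So all slopes vanish, and the sample is degenerate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Fix a sample for which Lemma~\ref{lem:growth} holds. Let $\wh\B$ have all rows equal to $\hb$, and put $\wh\bv=-\nabla Q(\hb)-\lambda_0\hb\in\Gamma(\hb)$. Let $\mathcal Z$ be the set of pairs $(\wh\B,\wh\bP)$ such that
\begin{equation}\label{eq:fixed}
\wh\bP+\G(\wh\B)+\lambda_0\wh\B+\wh\V=\bm0
\end{equation}
for some $\wh\V$ whose rows lie in $\Gamma(\hb)$ and have mean $\wh\bv$. Each column of such a $\wh\bP$ sums to zero. By (A1), the kernel of $\bH$ consists of the constant vectors. Hence
\[
\|(\B,\bP)\|_*^2=\langle\B,\M\B\rangle+\langle\bP,\bH^+\bP\rangle
\]
defines a Euclidean norm on the pairs in which $\bP$ has zero column sums. With $Z_t=(\B_t,\bP_t)$, put
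\[
d_t=\|Z_{t+1}-Z_t\|_*,\qquad e_t=\min_{\wh Z\in\mathcal Z}\|Z_t-\wh Z\|_* .
\]

{\it Step 1: $e_{t+1}^2+d_t^2/2\le e_t^2$.} Let $\wh Z\in\mathcal Z$ be nearest to $Z_t$. Since $\bP_{t+1}-\bP_t=\bH(\B_{t+1}-\wh\B)$,
\begin{align*}
\langle Z_{t+1}-Z_t,Z_{t+1}-\wh Z\rangle_*&=\langle\M(\B_{t+1}-\B_t)+\bP_{t+1}-\wh\bP,\ \B_{t+1}-\wh\B\rangle\\
&\le-\langle\G(\B_t)-\G(\wh\B),\ \B_{t+1}-\wh\B\rangle .
\end{align*}
The inequality follows from \eqref{eq:admm}, \eqref{eq:fixed} and the monotonicity of $\partial J$. Row $\ell$ contributes $-\mathbf a\trans\bm\Sigma\mathbf b$ to the right side. Here $\mathbf a=\bb_t^{(\ell)}-\hb$, $\mathbf b=\bb_{t+1}^{(\ell)}-\hb$, and $\bm\Sigma$ is the average of $\nabla^2Q_\ell$ on the segment from $\hb$ to $\bb_t^{(\ell)}$. By \eqref{eq:basic},
\[
-\mathbf a\trans\bm\Sigma\mathbf b\le(\mathbf a-\mathbf b)\trans\bm\Sigma(\mathbf a-\mathbf b)/4\le\rho_\ell|\mathbf a-\mathbf b|_2^2/4 .
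\]
These terms sum to at most $d_t^2/4$. Therefore
\[
e_t^2=\|Z_{t+1}-\wh Z\|_*^2-2\langle Z_{t+1}-Z_t,Z_{t+1}-\wh Z\rangle_*+d_t^2\ge e_{t+1}^2+d_t^2/2 .
\]

{\it Step 2: $e_{t+1}\lesssim d_t$.} Since $e_{t+1}\le e_0$, we may assume that $d_t$ is below any fixed positive threshold. Both $\B_{t+1}-\B_t$ and $\bH\B_{t+1}$ are $O(d_t)$, so all rows of $\B_t$ and $\B_{t+1}$ are within $O(d_t)$ of one another.

For each $j$, let $\widetilde\beta_j$ be the point nearest to zero in the interval spanned by column $j$ of $\B_{t+1}$. Then $\tb$ is within $O(d_t)$ of all those rows. If $\widetilde\beta_j\neq0$, the whole column has its sign. By \eqref{eq:box}, every row of $\V_{t+1}$ lies in $\Gamma(\tb)$, and so does their mean $\bar\bv$. Averaging the rows of the first equation in \eqref{eq:admm} gives
\[
\nabla Q(\tb)+\lambda_0\tb+\bar\bv=O(d_t).
\]
The left side belongs to $\partial F(\tb)$, so Lemma~\ref{lem:growth} yields $\tb-\hb=O(d_t)$. It follows that
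\[
\B_{t+1}-\wh\B=O(d_t),\qquad\bar\bv-\wh\bv=O(d_t).
\]

Since $d_t$ is small, each $\bb_{t+1}^{(\ell)}$ has the signs of $\hb$ on the support of $\hb$. By \eqref{eq:box} again, the rows of $\V_{t+1}$ lie in $\Gamma(\hb)$. Thus the entries of column $j$ lie in the $j$th side of this box, an interval that also contains $\wh v_j$. Move them in a common direction within that interval until their mean is $\wh v_j$. No entry moves by more than $m|\bar v_j-\wh v_j|$. The resulting matrix $\wh\V=\V_{t+1}+O(d_t)$ defines a point $(\wh\B,\wh\bP)$ of $\mathcal Z$. Subtracting \eqref{eq:fixed} from \eqref{eq:admm} shows that $\bP_{t+1}-\wh\bP=O(d_t)$. Hence $e_{t+1}\le Cd_t$.

{\it Step 3: the rate and the constant.} Steps 1 and 2 give $e_{t+1}\le\gamma e_t$ with $\gamma=\{1+1/(2C^2)\}^{-1/2}$. Thus
\[
(\min_\ell\rho_\ell)\sum_\ell|\bb_t^{(\ell)}-\hb|_2^2\le e_t^2\le\gamma^{2t}e_0^2 .
\]
To bound $e_0$, take every row of $\wh\V$ equal to $\wh\bv$. The rows of $\wh\bP$ are then $\nabla Q(\hb)-\nabla Q_\ell(\hb)$. By \eqref{eq:basic}, their squared norms sum to at most $\sum_\ell|\nabla Q_\ell(\hb)|_2^2\le m\max_\ell\rho_\ell/c_h$, and $\|\M\|\le(1+2\tau m/c_h)\max_\ell\rho_\ell$. So $e_0^2\le A^2\min_\ell\rho_\ell$.
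\end{proof}

\section{Proof of Theorem~\ref{thm:bias}}

Let $T=1-\z\trans\bb^*$. Given $(Y,\x_{-2})$, this is an affine function of $X_2$ with slope $\pm\beta_2^*$. By (A3) and (A6), its conditional density $\phi$ satisfies $\phi\le C$ and $|\phi'|\le C$. Write
\[
\z\trans\bd=a-bT,\qquad b=\delta_2/\beta_2^*,\qquad a=b+\z\trans(\bd-b\bb^*).
\]
The second entry of $\bd-b\bb^*$ is zero, so $a$ is a function of $(Y,\x_{-2})$. By (A2) and (A3), $|b|\lesssim|\bd|_2$ and $\E|a|^3\lesssim|\bd|_2^3$. The definition of $\D$ gives $\bd\trans\D\bd=\E\{a^2\phi(0)\}$.

Let $|\bd|_2\le r$, with $r$ small enough that $|b|\le1/2$. Then $1-\z\trans(\bb^*+\bd)+h\xi>0$ exactly when $T>w$, where $w=(a-h\xi)/(1+b)$. Hence
\[
\bd\trans\nabla R_h(\bb^*+\bd)=-\E\{(a-bT)I(T>w)\}.
\]
Since $\pr(T=0)=0$, the hinge risk is differentiable at its minimizer $\bb^*$, and so $\E\{(a-bT)I(T>0)\}=0$. Adding this to the right side gives
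\[
\bd\trans\nabla R_h(\bb^*+\bd)=\E\int_0^w(a-bu)\phi(u)\,\mathrm du .
\]
The integrand differs from $a\phi(0)$ by at most $C(|a|+|b|)|u|$. Using $\E\xi=0$ and (A5), we get
\begin{align*}
\bd\trans\nabla R_h(\bb^*+\bd)&\ge\E\{aw\phi(0)\}-C\E\{(|a|+|b|)w^2\}\\
&\ge\frac{\bd\trans\D\bd}{1+b}-C|\bd|_2^3-Ch^2|\bd|_2\ \ge\ \frac\kappa2|\bd|_2^2-Ch^2|\bd|_2,
\end{align*}
where the last step uses (A4) and a smaller $r$ if necessary.

Integration along the segment from $\bb^*$ to $\bb^*+\bd$ now gives
\[
R_h(\bb^*+\bd)-R_h(\bb^*)\ge|\bd|_2(\kappa|\bd|_2/4-Ch^2),\qquad|\bd|_2\le r .
\]
Choose $h_0$ with $Ch_0^2\le\kappa r/8$. The left side is then at least $\kappa r^2/8$ when $|\bd|_2=r$. By convexity it is at least $\kappa r|\bd|_2/8$ when $|\bd|_2\ge r$. The two ranges together give \eqref{eq:pop}. The bias bound follows because the left side of \eqref{eq:pop} is at most zero at $\bd=\bb_h^*-\bb^*$. \qed

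\section{Proof of Theorem~\ref{thm:main}}

We use two standard inequalities. Let $\Phi\colon[0,\infty)\to[0,\infty)$ be convex and increasing, and let $\varepsilon_i$ be independent uniform signs, independent of the data. For a countable class of integrable functions $f$, symmetrization \citep[Lemma~2.3.1]{vaart} states that
\[
\E\Phi\Big(\sup_f\Big|\sum_i\{f(\z_i)-\E f(\z)\}\Big|\Big)\le\E\Phi\Big(2\sup_f\Big|\sum_i\varepsilon_if(\z_i)\Big|\Big).
\]
For a bounded set $\mathcal U\subset\mathbb R^N$ and $1$-Lipschitz functions $\varphi_i$ with $\varphi_i(0)=0$, contraction \citep[Theorem~4.12]{ledoux} states that
\[
\E\Phi\Big(\sup_{\mathbf u\in\mathcal U}\Big|\sum_i\varepsilon_i\varphi_i(u_i)\Big|\Big)\le\E\Phi\Big(2\sup_{\mathbf u\in\mathcal U}\Big|\sum_i\varepsilon_iu_i\Big|\Big).
\]

\begin{lemm}[Uniform Deviation]\label{lem:dev}
Assume (A2) and $\theta\le1$. For a nonrandom $\zeta>0$, let
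\[
S=\sup_{|\bd|_1\le\zeta}\big|(Q-R_h)(\bb^*+\bd)-(Q-R_h)(\bb^*)\big| .
\]
Then $\pr(S>12m_0\theta\zeta)\le2/p$.
\end{lemm}

\begin{proof}
By continuity, the supremum may be taken over a countable set. Symmetrize, and then contract given the data, with $\varphi_i(u)=L_h(\z_i\trans\bb^*+u)-L_h(\z_i\trans\bb^*)$ and $u_i=\z_i\trans\bd$. This gives
\[
\E\exp\Big(\frac{\theta NS}{4m_0\zeta}\Big)\le\E\exp\Big(\frac\theta{m_0}\Big|\sum_i\varepsilon_i\z_i\Big|_\infty\Big)\le2\sum_{j=1}^p\{\E\cosh(\theta X_j/m_0)\}^N .
\]
Comparing power series shows that $\cosh(\theta u)\le1+\theta^2(e^{|u|}-1)$. By (A2), the right side is therefore at most $2p(1+\theta^2)^N\le2p^2$. Markov's inequality at the level $\exp(3N\theta^2)=p^3$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\bd\in\mathbb R^p$, put $u_j=\min(|\delta_j|,|\beta_j^*|)$. Then
\[
|\beta_j^*+\delta_j|-|\beta_j^*|\ge|\delta_j|-2u_j,\qquad(\beta_j^*+\delta_j)^2-(\beta_j^*)^2\ge-2|\beta_j^*|u_j ,
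\]
and $\sum_ju_j\le s^{1/2}\min(|\bd|_2,|\bb^*|_2)$. By (A3) and the choice of $\lambda$ and $\lambda_0$,
\[
J(\bb^*+\bd)-J(\bb^*)\ge\lambda|\bd|_1-Cs^{1/2}\theta\min(|\bd|_2,r).
\]
Add this to \eqref{eq:pop} and use $h^2\lesssim\theta$. For all $\bd$ we obtain
\[
(R_h+J)(\bb^*+\bd)-(R_h+J)(\bb^*)\ge q(|\bd|_2)+\lambda|\bd|_1,\qquad q(x)=\frac\kappa8\min(x,r)(x-\eta),
\]
where $\eta=C_1s^{1/2}\theta$ for a constant $C_1>0$. Put $q_0=\kappa\eta\min(\eta,r)/8$. Then $q(x)\ge-q_0$ for all $x\ge0$, and $q(x)>2q_0$ for $x>3\eta$.

Apply Lemma~\ref{lem:dev} with $\zeta=4q_0/\lambda$. Since $c_0\ge24m_0$, we have $S\le\lambda\zeta/2=2q_0$ with probability at least $1-2/p$. On this event,
\begin{equation}\label{eq:ball}
F(\bb^*+\bd)-F(\bb^*)\ge q(|\bd|_2)+\lambda|\bd|_1-2q_0\qquad\text{whenever }|\bd|_1\le\zeta .
\end{equation}
The right side is at least $q_0>0$ when $|\bd|_1=\zeta$. As $F$ is convex, every minimizer satisfies $|\hb-\bb^*|_1<\zeta$. We may therefore take $\bd=\hb-\bb^*$ in \eqref{eq:ball}, which gives $q(|\hb-\bb^*|_2)\le2q_0$. Hence $|\hb-\bb^*|_2\le3\eta$, which is \eqref{eq:pooled}.

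For each $N$, the values of $c_0$ that admit a degenerate sample form a null set, as shown in Section~\ref{sec:theory}. Outside the union of these sets, Theorem~\ref{thm:linear} and the triangle inequality give \eqref{eq:main}. The sets are empty if $\lambda_0>0$ or if $K$ is everywhere positive. Finally, if $s\theta^2\to0$, then \eqref{eq:pooled} and (A3) give $\wh\beta_2\ne0$ for every minimizer when $N$ is large. The sample is then nondegenerate for every $c_0\ge24m_0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alghunaim et al.(2019)]{alghunaim}
Alghunaim, S.~A., K.~Yuan, and A.~H. Sayed (2019). A linearly convergent proximal gradient algorithm for decentralized optimization. arXiv:1905.07996.

\bibitem[Alquier et al.(2019)]{alquier}
Alquier, P., V.~Cottet, and G.~Lecu\'e (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. {\em The Annals of Statistics\/} 47, 2117--2144.

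\bibitem[Bolte et al.(2009)]{bolte}
Bolte, J., A.~Daniilidis, and A.~S. Lewis (2009). Generic identifiability and second-order sufficiency in tame convex optimization. arXiv:0901.3117.

\bibitem[Chang et al.(2015)]{chang}
Chang, T.-H., M.~Hong, and X.~Wang (2015). Multi-agent distributed optimization via inexact consensus ADMM. {\em IEEE Transactions on Signal Processing\/} 63, 482--497.

\bibitem[Chen and Chen(2024)]{chenchen}
Chen, B. and C.~Chen (2024). Convoluted support matrix machine in high dimensions. {\em Statistica Sinica}, doi:10.5705/ss.202024.0194.

\bibitem[Chen et al.(2025)]{cqz}
Chen, C., N.~Qiao, and L.~Zhu (2025). Efficient distributed learning over decentralized networks with convoluted support vector machine. arXiv:2503.07563.

\bibitem[Condat(2013)]{condat}
Condat, L. (2013). A primal--dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. {\em Journal of Optimization Theory and Applications\/} 158, 460--479.

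\bibitem[Guo et al.(2022)]{guo}
Guo, L., X.~Shi, S.~Yang, and J.~Cao (2022). DISA: A dual inexact splitting algorithm for distributed convex composite optimization. arXiv:2209.01850.

\bibitem[Hong and Luo(2017)]{hong}
Hong, M. and Z.-Q. Luo (2017). On the linear convergence of the alternating direction method of multipliers. {\em Mathematical Programming\/} 162, 165--199.

\bibitem[Koo et al.(2008)]{koo}
Koo, J.-Y., Y.~Lee, Y.~Kim, and C.~Park (2008). A Bahadur representation of the linear support vector machine. {\em Journal of Machine Learning Research\/} 9, 1343--1368.

\bibitem[Latafat et al.(2016)]{latafat}
Latafat, P., L.~Stella, and P.~Patrinos (2016). New primal-dual proximal algorithm for distributed optimization. arXiv:1605.01986.

\bibitem[Ledoux and Talagrand(1991)]{ledoux}
Ledoux, M. and M.~Talagrand (1991). {\em Probability in Banach Spaces}. Springer.

\bibitem[Luo and Tseng(1992)]{luo}
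Luo, Z.-Q. and P.~Tseng (1992). On the linear convergence of descent methods for convex essentially smooth minimization. {\em SIAM Journal on Control and Optimization\/} 30, 408--425.

\bibitem[Peng et al.(2016)]{peng}
Peng, B., L.~Wang, and Y.~Wu (2016). An error bound for $L_1$-norm support vector machine coefficients in ultra-high dimension. {\em Journal of Machine Learning Research\/} 17(233), 1--26.

\bibitem[Tan et al.(2022)]{tan}
Tan, K.~M., L.~Wang, and W.-X. Zhou (2022). High-dimensional quantile regression: Convolution smoothing and concave regularization. {\em Journal of the Royal Statistical Society Series B\/} 84, 205--233.

\bibitem[Tibshirani(2013)]{tibshirani}
Tibshirani, R.~J. (2013). The lasso problem and uniqueness. {\em Electronic Journal of Statistics\/} 7, 1456--1490.

\bibitem[van de Geer(2008)]{geer}
van de Geer, S.~A. (2008). High-dimensional generalized linear models and the lasso. {\em The Annals of Statistics\/} 36, 614--645.

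\bibitem[van der Vaart and Wellner(1996)]{vaart}
van der Vaart, A.~W. and J.~A. Wellner (1996). {\em Weak Convergence and Empirical Processes}. Springer.

\bibitem[V\~u(2013)]{vu}
V\~u, B.~C. (2013). A splitting algorithm for dual monotone inclusions involving cocoercive operators. {\em Advances in Computational Mathematics\/} 38, 667--681.

\bibitem[Wang et al.(2023)]{wang23}
Wang, B., L.~Zhou, Y.~Gu, and H.~Zou (2023). Density-convoluted support vector machines for high-dimensional classification. {\em IEEE Transactions on Information Theory\/} 69, 2523--2536.

\bibitem[Wang et al.(2019)]{wang19}
Wang, X., Z.~Yang, X.~Chen, and W.~Liu (2019). Distributed inference for linear support vector machine. {\em Journal of Machine Learning Research\/} 20(113), 1--41.

\bibitem[Yuan and Xiao(2026)]{yuan}
Yuan, T. and X.~Xiao (2026). Linear convergence rate analysis of Proximal-Tracking for nonsmooth distributed optimization. arXiv:2609.27400.

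\bibitem[Zhou et al.(2026)]{zhou}
Zhou, S., J.~Xia, and J.~Zhang (2026). Statistical inference for smoothed support vector machines in high dimensions: From offline to online data. arXiv:2605.15911.

\end{thebibliography}
\end{document}
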